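# Long-horizon linear minmax MPC realizes every computable Lipschitz map: lower bounds for explicit feedback synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explicit model predictive control (MPC) by quasi-interpolation uses only a Lipschitz bound on the optimal feedback, and needs of order $\varepsilon^{-D}$ grid points for accuracy $\varepsilon$ with $D$ states. We show that for long horizons this exponent is optimal up to an additive constant, even for one exactly known linear plant.

The reason is a universality theorem. Every computable Lipschitz map $[0,1]^d\to\mathbb R^k$ is the uniform long-horizon limit of $k$ components of a linear minmax MPC feedback, restricted to an affine cube of states. The problem has rational data, polytopic constraints, positive definite quadratic costs, an invariant terminal set, and $d+c$ states, where $c$ depends only on $k$. The Lipschitz maps obtained at a geometric rate in the horizon are exactly those computable in time polynomial in $1/\varepsilon$.

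Consequently, for each $D>c$ there is a plant for which every Boolean circuit that is $\varepsilon$-accurate on three quarters of a fixed polytope of states has size at least $\varepsilon^{-(D-c)}$, up to logarithms, once the horizon exceeds a power of $1/\varepsilon$. No complexity assumption is needed. The plants are purpose-built and $c$ is large.

*Keywords:* model predictive control, robust control, uniform approximation, computability, lower bounds.

## 1. Introduction

A model predictive controller defines its feedback through an optimization problem. Explicit MPC replaces that problem by a function prepared offline, such as a table, a piecewise affine map or a neural network. Its main obstacle is the growth of this object with the state dimension. This article asks whether the growth belongs to the known methods or to the feedback itself.

### Background

For nominal linear problems the feedback is piecewise affine [BMDP02], but its pieces can be too numerous to list. Ganguly and Chatterjee [GC23] proposed to disregard this structure. Their algorithm QuIFS samples a Lipschitz minmax feedback on a uniform grid and attains any preassigned uniform error. They note that the cost is at present exponential in the number of states, and they suggest a comparison with deep learning. Kernel and neural constructions are given in [HKTA18, KL20, TFZ+23, GGC25, LY26].

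Metric entropy [KT59] shows that grids are optimal for the class of all Lipschitz functions. It gives no bound for a given MPC problem. A linear problem with rational data is a finite string, and that string determines the feedback to every accuracy. One may therefore hope that a method which reads the data can do far better than a grid.

The closest earlier results are of two kinds. Inverse optimality theorems obtain any continuous feedback from a parametric convex program [BDN08], and any continuous piecewise affine feedback from a polyhedral one [HGL15]. There the target function is stored in the data, so the data are as complicated as the function. Hardness theorems concern properties of MPC: global stability is undecidable [Löf26], and Lipschitz constants of parametric quadratic programs are APX-hard to compute [LLY26]. We know of no earlier characterization of the long-horizon feedbacks generated by finite linear data, and of no unconditional circuit lower bound of the kind below.

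### Our contributions

**(A)** Every computable Lipschitz map of $d$ variables is the long-horizon limit of part of the feedback of one linear minmax problem, on an affine cube of states. The number of states exceeds $d$ by a constant that depends only on the number of outputs (Theorem 4.5).

**(B)** The horizon needed is logarithmic in the accuracy and the computing time. A Lipschitz map arises at a geometric rate if and only if it is computable in time polynomial in $1/\varepsilon$ (Corollary 4.6).

**(C)** For one plant with $D$ states and horizons $N\ge\varepsilon^{-C}$, digital controllers of any architecture need size $\varepsilon^{-(D-c)}$, up to logarithms. This holds even if they may fail on a quarter of a fixed full-dimensional polytope. Uniformly accurate ReLU networks with arbitrary real weights need the square root of this number of parameters, again up to logarithms (Theorem 5.1).

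**(D)** Under a standard circuit-complexity hypothesis, a lower bound $\varepsilon^{-\Omega(D-c)}$ for uniform accuracy holds already at horizons of order $\log(1/\varepsilon)$ (Proposition 5.2).

### Organization

We formulate the problem in §2 and recall affine machines in §3. The construction and the universality theorem occupy §4, and the lower bounds are in §5. The Appendix bounds the cost of evaluating a feedback.

### Notation

The norm $\|\cdot\|$ is Euclidean, $\oplus$ is the Minkowski sum, and logarithms have base 2. Vector inequalities are componentwise, and a scalar in a vector expression stands for a constant vector. The letter $C$ denotes positive constants that may change between occurrences and are independent of the accuracy and the horizon.

## 2. Problem formulation

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t,w_t\in\mathbb R^D,\quad u_t\in\mathbb R^{n_u}.\tag{1}$$
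A **problem** consists of the following data, none of which depends on the horizon:

- **(1-a)** rational matrices $A,B$ and rational positive definite weights $Q,R,P$;
- **(1-b)** bounded rational polytopes $\mathbb M,\mathbb U,\mathbb W$ of states, inputs and disturbances, and a terminal polytope $\mathbb M_F\subset\mathbb M$ of the same kind, each with the origin in its interior;
- **(1-c)** the requirement that every $x\in\mathbb M_F$ admits $u\in\mathbb U$ with $Ax+Bu+\mathbb W\subset\mathbb M_F$.

At horizon $N$ one minimizes, over feedback policies that robustly satisfy the constraints, the worst case of
$$\sum_{t<N}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)+x_N^\top Px_N.$$
Dynamic programming starts from $X_0=\mathbb M_F$ and $V_0(x)=x^\top Px$, and continues with
$$\begin{aligned}
\mathcal U_t(x)&=\{u\in\mathbb U: Ax+Bu+\mathbb W\subset X_{t-1}\},\qquad X_t=\{x\in\mathbb M:\mathcal U_t(x)\ne\emptyset\},\\
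V_t(x)&=x^\top Qx+\min_{u\in\mathcal U_t(x)}\Big(u^\top Ru+\max_{w\in\mathbb W}V_{t-1}(Ax+Bu+w)\Big).
\end{aligned}\tag{2}$$
The set $X_t$ and the graph of $\mathcal U_t$ over it are polytopes, and $V_t$ is convex. The minimizer in (2) is unique. We denote it by $\mu_t(x)$, so that $\mu_N$ is the **MPC feedback**.

**Definition 2.1.** Let $T\ge1$ be nondecreasing. A Lipschitz map $\varphi:[0,1]^d\to\mathbb R^k$ is *computable in time $T$* if a Turing machine, given $n$ and $\theta\in[0,1]^d\cap2^{-n}\mathbb Z^d$, returns within $T(n)$ steps a dyadic vector at distance at most $2^{-n}$ from $\varphi(\theta)$. It is *computable* if this holds for some $T$.

**Definition 2.2.** A *digital controller* is a Boolean circuit with gates of fan-in at most two. For some $j$, it reads $j$ binary digits on each side of the point of every state coordinate, in two's complement, and it returns fixed-point numbers. Its *size* is the total number of input bits, gates and output bits.

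Tables, search trees, quasi-interpolants and neural networks become digital controllers once they are implemented in finite precision.

## 3. Review of affine machines

We recall how piecewise affine maps simulate Turing machines [KCG94, SS95]. A stack holding a binary word $\omega$ is represented by $\langle\omega\rangle\in[0,1]$, where
$$\langle\emptyset\rangle=0,\qquad\langle\omega b\rangle=\pi_b(\langle\omega\rangle),\qquad\pi_b(a)=(a+2b+1)/4.$$
The stack is empty, has top symbol $0$, or has top symbol $1$, according as its code lies in $\{0\}$, $[\frac14,\frac12]$ or $[\frac34,1]$. Pushing and popping are affine maps. The control state is stored as a dyadic constant, and the maps $a\mapsto(a+b)/2$ write binary fractions to output registers.

A machine with several stacks thus becomes an *affine machine*. This is a map $F$ from a finite union of disjoint closed rational boxes in $[0,1]^h$ to $[0,1]^h$. On each box, $F$ acts on every coordinate separately by an affine function with dyadic coefficients. It is the identity on one *halting box*. We write $\operatorname{out}(a)$ for the output registers at halting, if the orbit of $a$ halts.

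Two stacks simulate a tape. We can therefore fix, depending only on $k$, a *universal* affine machine with $2^{k+1}$ output registers. Started with a program on one stack and a word on another, it runs the program on the word with polynomial slowdown.

To make this dynamics convex we lift it to a parabola. Put
$$\nu(a)=(a,a^2),\qquad\mathcal E=\{(a,a')\in[0,1]^2:a'\ge a^2\}.$$
Call $a'-a^2$ the *defect* of $(a,a')$, and call points of defect zero *exact*. An affine function $f(a)=\lambda a+b$ lifts to the affine map
$$\hat f(a,a')=(\lambda a+b,\ \lambda^2a'+2\lambda ba+b^2),$$
which multiplies defects by $\lambda^2$. We apply these notions coordinatewise to vectors. Strict convexity of the square gives:

> **(E)** If an exact point is a convex combination of points of $\mathcal E^h$ with positive weights, then all these points are equal to it.

## 4. Main result: construction and theory

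Fix a Lipschitz map $\varphi:[0,1]^d\to\mathbb R^k$ computable in time $T$, and an integer $L$ that bounds both $\|\varphi\|$ and its Lipschitz constant.

We shall describe $\varphi(\theta)$ as part of the shortest vector that satisfies infinitely many linear inequalities. The controller announces a vector. The disturbance then names one inequality, a digit at a time, and the controller can reach the terminal set only if that inequality holds. Meanwhile $\theta$ circulates in a shift register, which is the only part of the state that grows with $d$.

### 4.1. The realization procedure

The procedure has four parts.

#### 4.1.1. Computation by convex rules

A *rule system* has finitely many predicates, each with a real vector argument, and finitely many rules
$$\rho:\qquad \mathsf S(f_0(\xi))\Leftarrow\mathsf S_1(f_1(\xi)),\dots,\mathsf S_j(f_j(\xi)),\qquad\xi\in\Gamma_\rho.$$
Here $\Gamma_\rho$ is a bounded rational polytope, the $f_i$ are rational affine maps, and $j=0$ is allowed. The left side is the *head*, and the terms on the right are the *premises*.

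Put $\mathsf S^0=\emptyset$. Let $\mathsf S^{t+1}$ be the convex hull of the points $f_0(\xi)$, taken over all rules with head $\mathsf S$ and all $\xi\in\Gamma_\rho$ with $f_i(\xi)\in\mathsf S_i^t$ for $1\le i\le j$. These sets increase with $t$, and $\mathsf S^\infty$ denotes their union. By induction, any family of convex sets that is closed under the rules contains the sets $\mathsf S^\infty$.

The first lemma is a convex form of Savitch's doubling argument [Sav70].

**Lemma 4.1.** *Let $\mathsf S(\alpha,\beta)$ and $\mathsf T(\beta,o)$ be predicates. A chain from $\alpha_0$ to $o$ is a sequence $\alpha_0,\dots,\alpha_{2^j},o$ of points of unit cubes with all $(\alpha_i,\alpha_{i+1})\in\mathsf S^\infty$ and $(\alpha_{2^j},o)\in\mathsf T^\infty$. Five further rules define a predicate $\mathsf Y(\alpha,o)$ with these properties:*

1. *$\mathsf Y^\infty$ lies in the convex hull $\mathcal C$ of the pairs joined by chains.*
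2. *If all links of a chain lie in $\mathsf S^t$ and $\mathsf T^t$, then $(\alpha_0,o)\in\mathsf Y^{t+2j+3}$.*

*Proof.* For $\kappa=(a,a')$ write $\kappa^-=(a/2,a'/4)$. With all variables in unit cubes, add the rules
$$\begin{aligned}
\mathsf I(\nu(1),\alpha,\beta)&\Leftarrow\mathsf S(\alpha,\beta),\\
\mathsf I(\kappa^-,\alpha,\beta)&\Leftarrow\mathsf I(\kappa,\alpha,\alpha'),\ \mathsf I(\kappa,\alpha',\beta),\\
\mathsf J(\kappa,\alpha,o)&\Leftarrow\mathsf I(\kappa,\alpha,\beta),\ \mathsf T(\beta,o),\\
\mathsf J(\kappa,\alpha,o)&\Leftarrow\mathsf J(\kappa^-,\alpha,o),\\
\mathsf Y(\alpha,o)&\Leftarrow\mathsf J(\nu(1),\alpha,o).
\end{aligned}$$

Consider the triples $(\kappa,\alpha,\beta)$ with $\kappa\in\mathcal E$ and the following property: if $\kappa$ is exact, then $\kappa=\nu(2^{-j})$ for some $j$, and $\alpha$ is joined to $\beta$ by $2^j$ links of $\mathsf S^\infty$ inside the cube. This set is convex, by (E) and because compositions of convex relations are convex. It is closed under the first two rules, since $\kappa\mapsto\kappa^-$ divides the defect by four. Hence it contains $\mathsf I^\infty$.

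Likewise, the triples $(\kappa,\alpha,o)$ with $\kappa\in\mathcal E$, and with $(\alpha,o)\in\mathcal C$ whenever $\kappa$ is exact, form a convex set closed under the next two rules. This set contains $\mathsf J^\infty$, and the first claim follows.

For the second claim, a piece of the chain of length $2^i$ lies in $\mathsf I^{t+1+i}$ with counter $\nu(2^{-i})$. Apply the third rule once, the fourth $j$ times, and the fifth once. ∎

For a partial map $f$ on $[0,1]^h$, let $\mathcal F(f)$ be the set of pairs $(\alpha,\beta)$ such that $\alpha\in\mathcal E^h$ and, if $\alpha=\nu(a)$, then $f(a)$ is defined and equals $\beta$. By (E), this set is convex.

**Lemma 4.2.** *There is a rule system, depending only on $k$, with a predicate $\mathsf{Run}$ such that $\mathsf{Run}^\infty\subset\mathcal F(\operatorname{out})$. If the entries of $a$ have at most $l$ binary digits and the machine halts from $a$ within $l$ steps, where $l\ge2$, then $(\nu(a),\operatorname{out}(a))\in\mathsf{Run}^t$ for all $t\ge C\log l$.*

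*Proof.* We first describe the parabola by folding, an idea used in [BTN01, Yar17]. Let a rule without premises define the relation
$$b\ge|2a-1|,\qquad b'=4a'-4a+1$$
between points $(a,a')$ and $(b,b')$ of $[0,1]^2$. It implies $b'-b^2\le4(a'-a^2)$. Apply Lemma 4.1 to this relation, with $\mathsf T=\{\nu(1)\}$ and no output argument, and call the resulting predicate $\mathsf{Par}$. Every chain ends with defect zero, so it starts with nonnegative defect. Thus $\mathsf{Par}^\infty\subset\mathcal E$.

The map $a\mapsto|2a-1|$ sends a number with $l$ binary digits to the fixed point $1$ within $l+1$ steps. The lift of that number therefore lies in $\mathsf{Par}^t$ for $t\ge C\log l$.

For each box of the machine, add the rule
$$\mathsf{Step}(\alpha,\hat F(\alpha))\Leftarrow\mathsf{Par}(\alpha_1),\dots,\mathsf{Par}(\alpha_h).$$
Here $\alpha_i\in[0,1]^2$, the first entries of the $\alpha_i$ form a point of the box, and $\hat F$ is the lift of the affine map on that box. For the halting box add also a rule with the same premises and head $\mathsf{End}(\alpha,o)$, where $o$ lists the first entries of the output registers.

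By convexity, $\mathsf{Step}^\infty\subset\mathcal F(\nu\circ F)$ and $\mathsf{End}^\infty\subset\mathcal F(\operatorname{out})$. So every chain starts in $\mathcal E^h$, and a chain that starts at $\nu(a)$ follows the orbit of $a$ and ends at $\operatorname{out}(a)$. Lemma 4.1 yields a predicate $\mathsf{Run}$ with the stated inclusion.

During $l$ steps the registers have $O(l)$ digits, so every link of the true computation has depth $O(\log l)$. Pad the computation to a power of two by halting steps, and use Lemma 4.1(2). ∎

#### 4.1.2. Description of $\varphi$ by linear inequalities

For an integer $r_0\ge2L+d+2$ put
$$r(\theta)=r_0+\tfrac12\|\theta\|^2,\qquad\Phi=\Big(\varphi,\sqrt{r^2-\|\varphi\|^2}\Big),\qquad\eta=\Phi/r.$$
The vector $\eta$ has unit length. Since $\|\varphi/r\|\le\frac12$ and $\varphi/r$ has Lipschitz constant $O(1/r_0)$, the Lipschitz constant of $\eta$ is also $O(1/r_0)$. Fix $r_0$, depending only on $d$ and $L$, so large that
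$$r(\theta)\|\eta(\theta)-\eta(a)\|^2\le\|\theta-a\|^2\qquad(a,\theta\in[0,1]^d).$$

Define
$$g(a)=r_0+\sum_ia_i-\tfrac12\|a\|^2>0,\qquad G(a,v)=g(a)-\eta(a)\cdot v.$$
The identity $\eta(a)\cdot\eta(\theta)=1-\frac12\|\eta(a)-\eta(\theta)\|^2$ gives
$$\eta(a)\cdot\Phi(\theta)\ \ge\ r(\theta)-\tfrac12\|\theta-a\|^2\ =\ g(a)-a\cdot(1-\theta)\ \ge\ 1.\tag{3}$$
Thus $v=\Phi(\theta)$ satisfies $G(a,v)\le a\cdot(1-\theta)$ for all $a$. It is the shortest such vector, since the inequality for $a=\theta$ reads $\eta(\theta)\cdot v\ge r(\theta)$.

We name $a$ by interleaving its digits. For a binary sequence $b=b_0b_1\dots$ put
$$\tau_l(b)=\sum_{j\ge0}2^{-j-1}b_{l+j(d+1)},\qquad a(b)=(\tau_0(b),\dots,\tau_{d-1}(b)).$$
Every $(d+1)$-st digit is unused in $a(b)$, and
$$2\tau_l=b_l+\tau_{l+d+1}.\tag{4}$$

Let $\mathbb V=[-2r_0-d,\,2r_0+d]^{k+1}$. A word $\omega$ of length $l$ determines the first $n=\lfloor l/(d+1)\rfloor$ digits of each entry of $a(b)$, for all $b$ that begin with $\omega$. The function $G$ is Lipschitz. One evaluation of $\varphi$ to accuracy $2^{-n}$ and some arithmetic therefore produce, for each vertex $e$ of $\mathbb V$, a dyadic number $G_e(\omega)$ with
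$$G(a(b),e)\le G_e(\omega)\le G(a(b),e)+C_12^{-n}\quad\text{for all $b$ beginning with }\omega.\tag{5}$$

Fix a power of two $C_2>C_1+\max|G|$. Both $C_1$ and $C_2$ can be chosen to depend only on $d,k,L$. Give the universal machine a program that outputs the numbers $o_e=\frac12(1+G_e(\omega)/C_2)$. It halts in time polynomial in $l+T(n)$.

Let $\operatorname{in}(\alpha)$ be the lifted initial configuration with this program, in which the lifted input stack is replaced by $\alpha\in[0,1]^2$.

#### 4.1.3. A game with a shift register

Add the following rules to those of Lemma 4.2:
$$\begin{aligned}
&\text{(start)}&\mathsf{Start}&\Leftarrow\mathsf{Check}(\nu(0),v,0),\\
&\text{(digit)}&\mathsf{Check}(\alpha,v,s)&\Leftarrow\mathsf{Check}(\hat\pi_0\alpha,v,s),\ \mathsf{Check}(\hat\pi_1\alpha,v,s+f),\\
&\text{(stop}_e)&\mathsf{Check}(\alpha,e,s)&\Leftarrow\mathsf{Run}(\operatorname{in}(\alpha),o).
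\end{aligned}$$
Throughout, $\alpha\in[0,1]^2$ and $v\in\mathbb V$. In (digit), $s\in[0,d]$ and $f\in[0,1]$. There is one stop rule for each vertex $e$ of $\mathbb V$. In it, $o$ lies in the unit cube and
$$C_2(2o_e-1)\le s\le2C_2+d.$$
The numbers of predicates, rules, premises and variables depend only on $k$.

We homogenize the rules as in disjunctive programming [Bal79]. The *moves* form the rational polytope
$$\Omega=\Big\{u=(\lambda_\rho\xi_\rho,\lambda_\rho)_\rho:\ \xi_\rho\in\Gamma_\rho,\ \lambda_\rho\ge0,\ \textstyle\sum_\rho\lambda_\rho\le2\Big\}\subset\mathbb R^{n_u},$$
with the start rule listed first.

Let $\mathbb R^{n_z}$ have one block for each predicate. Write $[\mathsf S;a]$ for the vector with $(1,a)$ in block $\mathsf S$ and zeros elsewhere. Define the following linear functions of $u$:

- $L_0u$ is the sum over $\rho$ of $\lambda_\rho$ times the vector of the head of $\rho$.
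- Number all premises of all rules by $j=1,\dots,J$. Then $L_ju$ is the vector of premise $j$, multiplied by the weight of its rule.
- $\ell(u)=\lambda_{\rm digit}f\in[0,2]$.

A *position* is a pair $(y,z)$ with $y=(y_0,\dots,y_d)\ge0$ and $z\in\mathbb R^{n_z}$. Let $\mathcal W^0$ consist of the positions with $z=0$. Declare $(y,z)\in\mathcal W^{t+1}$ if some $u\in\Omega$ satisfies $L_0u=z$ and
$$2\ell(u)\le y_0,\qquad(y^+,L_ju)\in\mathcal W^t\quad(1\le j\le J),\qquad\text{where }y^+=(y_1,\dots,y_d,\ell(u)).\tag{6}$$
By induction, these sets increase with $t$ and are preserved when $y$ is increased.

**Lemma 4.3.** *Let $0<\lambda\le2$.*

1. *For a predicate $\mathsf S$ of Lemma 4.2 and any $y\ge0$, we have $(y,\lambda[\mathsf S;a])\in\mathcal W^t$ if and only if $a\in\mathsf S^t$.*
2. *If $(y,\lambda[\mathsf{Check};\nu(0),v,0])\in\mathcal W^t$, then $\sum_{i=1}^d a_iy_{i-1}\ge\lambda G(a,v)$ for all $a\in[0,1]^d$.*
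3. *Let $\theta\in[0,1]^d$, $y=\lambda(1-\theta,0)$, $n\ge1$ and $\gamma=C_12^{-n}\le1$. Then*
$$\big(y,\lambda[\mathsf{Check};\nu(0),(1+\gamma)\Phi(\theta),0]\big)\in\mathcal W^t\quad\text{for }t\ge C(n+\log T(n)).$$

*Proof.* (1) The equation $L_0u=\lambda[\mathsf S;a]$ says that only rules with head $\mathsf S$ have positive weight, and that $a$ is the convex combination of their heads with weights $\lambda_\rho/\lambda$. In particular $\ell(u)=0$. Rules of weight zero lead to positions in $\mathcal W^0$. The heads that one rule derives from convex sets form a convex set, so one instance of each rule suffices in the definition of $\mathsf S^{t+1}$. The claim follows by induction on $t$.

(2) We prove a stronger statement by induction on $t$. Suppose that $(y,\lambda[\mathsf{Check};\alpha,v,s])\in\mathcal W^t$ with $\lambda>0$. Then $\alpha\in\mathcal E$. If moreover $\alpha=\nu(\langle\omega\rangle)$ for a word $\omega$ of length $l$, then
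$$\lambda s+\sum_{i=0}^dy_i\tau_{l+i}(b)\ge\lambda G(a(b),v)\quad\text{for all $b$ beginning with }\omega.\tag{7}$$

The case $t=0$ is vacuous. For $t>0$, a winning move writes $(\alpha,v,s)$ as a convex combination of heads $(\alpha_\rho,v_\rho,s_\rho)$ of stop and digit rules. Consider the rules of positive weight. For a stop rule, $\alpha_\rho\in\mathcal E$ by part (1) and Lemma 4.2. For the digit rule, $\hat\pi_0\alpha_\rho\in\mathcal E$ by induction, so $\alpha_\rho\in\mathcal E$. Hence $\alpha\in\mathcal E$.

Now let $\alpha=\nu(\langle\omega\rangle)$. By (E), every $\alpha_\rho$ equals $\alpha$. For a stop rule, $o$ is then the true output of the machine, and (5) gives
$$\lambda_\rho s_\rho\ge\lambda_\rho G(a(b),v_\rho).$$
For the digit rule, apply the induction hypothesis to the premise that appends $b_l$:
$$\lambda_\rho s_\rho+b_l\ell(u)+\sum_{i=1}^dy_i\tau_{l+i}+\ell(u)\tau_{l+d+1}\ge\lambda_\rho G(a(b),v_\rho).$$
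By (4) and (6), the two terms containing $\ell(u)$ sum to $2\ell(u)\tau_l\le y_0\tau_l$. Since $G$ is affine in $v$, adding these inequalities gives (7). If the digit rule has weight zero, (7) follows from the stop inequalities and $y\ge0$.

To obtain (2), take $\omega$ empty and choose $b$ with $a(b)=a$ and $\tau_d(b)=0$.

(3) Put $v=(1+\gamma)\Phi(\theta)\in\mathbb V$. For $n(d+1)$ moves, use the digit rule alone, with weight $\lambda$ and with $\ell(u)$ equal to half the current $y_0$. In pass $j=0,\dots,n-1$ through the register, the value of $f$ for coordinate $i$ is $2^{-j-1}(1-\theta_i)$. For the unused digits it is $0$.

Whichever word $\omega$ results, we reach $s=a\cdot(1-\theta)$, where $a=a(\omega000\dots)$. Write $v=\sum_et_ee$ as a convex combination of vertices. By (5) and (3),
$$\sum_et_eG_e(\omega)\le G(a,v)+\gamma=G(a,\Phi(\theta))-\gamma\,\eta(a)\cdot\Phi(\theta)+\gamma\le s.$$
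Use the stop rules with weights $\lambda t_e$, the true output $o$, and
$$s_e=G_e(\omega)+s-\sum_{e'}t_{e'}G_{e'}(\omega).$$
These values lie in the allowed ranges and average to $s$. By Lemma 4.2 and part (1), the resulting positions are won within $C\log(n+T(n))$ further moves. ∎

#### 4.1.4. The plant

It remains to make an additive disturbance select the premise $j$. Put $\iota(z)=(z,-z)$, so that $\iota(z)\le\iota(z')$ forces $z=z'$. Let the integer $\Lambda\ge2$ bound the absolute values of all entries of $L_0u,\dots,L_Ju$ on $\Omega$. The program enters these maps only as a point of $[0,1]^2$, so $\Lambda$ can be chosen to depend only on $d,k,L$.

The state is $x=(q,\chi,\zeta,\delta)$, with $q=(q_0,\dots,q_d)$ and $\chi=(\chi^1,\dots,\chi^J)$. Before the disturbance is added, its successor $Ax+Bu$ is given by
$$q^+=(q_1,\dots,q_d,-\ell(u)),\qquad(\chi^j)^+=\iota(L_ju),\qquad\zeta^+=(q_0,\chi,u),\qquad\delta^+=0.$$
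There are $D=d+c$ states, where $c=4n_zJ+n_u+3$ depends only on $k$. We read the register through
$$y_i=d+1-i-q_i.$$

Impose the bounds
$$-(d+3-i)\le q_i\le d+1-i,\qquad-2\Lambda\le\chi\le4\Lambda.\tag{8}$$
Let $\mathcal Z$ be the polytope of triples $(q_0,\chi,u)$ that obey (8) and
$$u\in\Omega,\qquad2\ell(u)\le y_0,\qquad\chi^j\le\iota(L_0u)+3\Lambda\quad(1\le j\le J).\tag{9}$$
It contains the origin.

Let $H\ge1$ be an integer to be chosen below, and let $\square$ be the unit ball of the maximum norm. Put
$$\mathbb M=\{x:\ \text{(8) holds},\ \zeta\in\mathcal Z\oplus\square,\ |\delta|\le H\},\qquad\mathbb M_F=\{x\in\mathbb M:\chi\le3\Lambda\}.$$
Let $\mathbb U$ be a rational box that contains $\Omega$ in its interior.

Let $\mathbb W_j$ be the box in which the entries of block $\chi^j$ range over $[-\Lambda,3\Lambda]$, the other entries of $\chi$ over $[-\Lambda,\Lambda]$, and all remaining entries over $[-1,1]$. Set
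$$w^*=(0,0,0,H),\qquad\mathbb W=\operatorname{conv}(\mathbb W_1\cup\dots\cup\mathbb W_J\cup\{w^*\}).$$
All four polytopes have the origin in their interiors. The bounds (8) are preserved whenever $u\in\Omega$, and $u=0$ keeps $\mathbb M_F$ robustly invariant.

The matrix $A$ is nilpotent. It sends each coordinate vector to zero or to another coordinate vector, and its nonzero columns are distinct. Hence
$$P=\sum_{i\ge0}(A^i)^\top A^i$$
is diagonal and satisfies $P=I+A^\top PA$. The range of $A$, the range of $B$ and the vector $w^*$ occupy disjoint coordinates, so they are mutually $P$-orthogonal.

Choose $Q=I$ and $R=C_RI-B^\top PB$, with an integer $C_R$ large enough that $R$ is positive definite. Finally, choose $H$ so that
$$H^2\ge(Ax+Bu+w)^\top P(Ax+Bu+w)+C_R\max_{u'\in\Omega}\|u'\|^2\tag{10}$$
for all $x\in\mathbb M$, $u\in\Omega$ and $w\in\bigcup_j\mathbb W_j$. This is possible because $A$ discards $\delta$, so the maximum of the right side does not depend on $H$. Conditions (1-a)–(1-c) now hold.

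**Lemma 4.4.** *For $t\ge1$ and $x\in\mathbb M$,*
$$\mathcal U_t(x)=\{u:\ \text{(9) holds and }(y^+,L_ju)\in\mathcal W^{t-1}\text{ for }1\le j\le J\}.\tag{11}$$
*For $x\in X_t$, the input $\mu_t(x)$ is the point of least norm in this set.*

*Proof.* We prove (11) by induction, together with
$$X_t=\{x\in\mathbb M:\ \text{some $z$ has }(y,z)\in\mathcal W^t\text{ and }\chi^j\le\iota(z)+3\Lambda\text{ for all }j\}.\tag{12}$$
Formula (12) holds for $t=0$, and for $t\ge1$ it follows from (11) with $z=L_0u$. Assume (12) for $t-1$.

Let $u\in\mathcal U_t(x)$. The constraint on $\zeta$ gives $(q_0,\chi,u)+\square\subset\mathcal Z\oplus\square$. Comparing support functions shows that $(q_0,\chi,u)\in\mathcal Z$, so (9) holds. Next apply the largest vertex of $\mathbb W_j$. The register becomes $y^+$ and block $j$ becomes $\iota(L_ju)+3\Lambda$. The only possible $z$ in (12) is $L_ju$. Hence $(y^+,L_ju)\in\mathcal W^{t-1}$.

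Conversely, let $u$ belong to the right side of (11), and let $w\in\mathbb W_j$. The successor lies in $\mathbb M$, and its register is at least $y^+$. Its block $j$ is at most $\iota(L_ju)+3\Lambda$. Every other block is at most $2\Lambda\le\iota(L_ju)+3\Lambda$. So the successor lies in $X_{t-1}$. The same holds for $w^*$, which differs from $0\in\mathbb W_1$ only in $\delta$. Convexity of $X_{t-1}$ covers all of $\mathbb W$, and (11) follows.

For the cost, put $\Delta_0=0$ and $\Delta_t(x)=C_R\min_{u\in\mathcal U_t(x)}\|u\|^2$. These functions vanish on $\mathbb M_F$. We claim that
$$V_t(x)=x^\top Px+\Delta_t(x)+tH^2.$$
This holds for $t=0$. Assume it for $t-1$, take $u\in\mathcal U_t(x)$, and put $\bar x=Ax+Bu$. Then $\bar x+w^*\in\mathbb M_F$, so
$$V_{t-1}(\bar x+w^*)=\bar x^\top P\bar x+tH^2.$$
For $w\in\bigcup_j\mathbb W_j$, inequality (10) gives $V_{t-1}(\bar x+w)\le tH^2$. By convexity, $w^*$ is a worst disturbance. The total cost of $u$ in (2) is therefore
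$$\|x\|^2+u^\top Ru+\bar x^\top P\bar x+tH^2=x^\top Px+C_R\|u\|^2+tH^2.\tag{13}$$
This proves the claim and identifies $\mu_t$. ∎

### 4.2. Guarantees under the realization procedure

We introduce affine coordinates $(m,p,x')$ on $\mathbb R^D$. Let $3\Lambda+m$ be the entry of $\chi^1$ that (9) compares with $3\Lambda+\lambda_{\rm start}$. Put $p_i=m-y_i$ for $1\le i\le d$. Let $x'$ collect the entries of $x$ other than this entry of $\chi^1$ and $q_1,\dots,q_d$. These coordinates depend only on $d,k,L$. Define the full-dimensional polytope
$$\mathcal O=\{x:\ \tfrac12\le m\le\tfrac32,\quad0\le p\le m,\quad\|x'\|_\infty\le\tfrac12\}.$$
On $\mathcal O$ we write $\theta=p/m\in[0,1]^d$.

**Theorem 4.5.** *For each $k$ there is a constant $c$ with the following property. Let $\varphi:[0,1]^d\to\mathbb R^k$ be Lipschitz and computable in time $T$. The procedure of §4.1 gives a problem with $d+c$ states and at most $c$ inputs such that:*

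**(4.5-a)** *Every $\mu_N$ is continuous and piecewise affine.*

**(4.5-b)** *There are a Lipschitz map $\Psi:[0,1]^d\to\mathbb R^{n_u}$, whose first $k$ components are $\varphi$, and a constant $C$ such that, for all $n\ge1$ and $N\ge C(n+\log T(2n))$, we have $\mathcal O\subset X_N$ and*
$$\|\mu_N(x)-m\Psi(\theta)\|\le C2^{-n}\qquad\text{for all }x\in\mathcal O.$$

*In particular, on the cube $\{m=1,\ x'=0\}\cap\mathcal O$, the first $k$ components of $\mu_N$ converge uniformly to $\varphi$.*

*Proof.* By Lemma 4.4, $\mu_N$ solves a strictly convex multiparametric quadratic program. This gives (4.5-a), by [BMDP02].

Put $\Psi=(\Phi,1,0,\dots,0)$. Fix $x\in\mathcal O$ and let $u^*=m\Psi(\theta)$. At this state, the inequalities on $\chi$ in (9) reduce to $\lambda_{\rm start}\ge m$. Also $y_0>0$ and $(y_1,\dots,y_d)=m(1-\theta)$.

Let $u\in\mathcal U_N(x)$, and let $(\lambda v,\lambda)$ be its start block. By (11), Lemma 4.3(2) applies to the premise of the start rule, with register $y^+$. Taking $a=\theta$, and using $\lambda\ge m$ and $g>0$, we get
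$$\eta(\theta)\cdot\lambda v\ \ge\ \lambda g(\theta)-m\,\theta\cdot(1-\theta)\ \ge\ m\,r(\theta).$$
Hence $u\cdot u^*\ge m^2r(\theta)^2+m^2=\|u^*\|^2$, and therefore
$$\|u-u^*\|^2\le\|u\|^2-\|u^*\|^2\qquad\text{for all }u\in\mathcal U_N(x).\tag{14}$$

Suppose that $\gamma=C_12^{-2n}\le1$, and put
$$\tilde u=m\big((1+\gamma)\Phi(\theta),1,0,\dots,0\big).$$
This move satisfies (9), has $\ell(\tilde u)=0$, and has only one nonzero premise. By Lemma 4.3(3) with $2n$ in place of $n$, it lies in $\mathcal U_N(x)$ for $N\ge C(n+\log T(2n))$. In particular $x\in X_N$. Since $\mu_N(x)$ has least norm, (14) gives
$$\|\mu_N(x)-u^*\|^2\le\|\tilde u\|^2-\|u^*\|^2\le3m^2r(\theta)^2\gamma\le C2^{-2n}.$$
Enlarging $C$ covers the finitely many remaining values of $n$. ∎

Say that $\varphi$ is *realized with horizon $N(\cdot)$* if there are a problem and a rational affine map $\theta\mapsto x(\theta)$ with the following property. For all $n\ge1$, $N\ge N(n)$ and $\theta\in[0,1]^d$, the state $x(\theta)$ lies in $X_N$, and the first $k$ components of $\mu_N(x(\theta))$ are within $2^{-n}$ of $\varphi(\theta)$.

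**Corollary 4.6.** *Let $\varphi:[0,1]^d\to\mathbb R^k$ be Lipschitz.*

**(4.6-a)** *It is realized with a computable horizon function if and only if it is computable.*

**(4.6-b)** *It is realized with horizon $O(n)$ if and only if it is computable in time $2^{O(n)}$.*

*Proof.* Theorem 4.5 gives both "if" statements. For (4.6-a), note that the maximal running time over a finite grid is itself computable. Conversely, evaluate $\mu_{N(n+1)}(x(\theta))$ to accuracy $2^{-n-1}$, taking $N(\cdot)$ linear in case (4.6-b). Once $N(n+1)$ is known, this takes time $2^{O(N(n+1))}n^{O(1)}$ by Lemma A.1. ∎

### 4.3. Discussion

**Remark 4.7 (Regularity).** The constructed problem has the features on which the analysis of [GC23] rests. Each step of (2) has a unique minimizer, each $\mu_N$ is Lipschitz, and the costs are positive definite. The terminal feedback $u=0$ keeps $\mathbb M_F$ invariant, and by compactness it satisfies the terminal descent inequality with an additive constant.

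**Remark 4.8 (Finite data).** In contrast with [BDN08, HGL15], the data contain a program for $\varphi$ and no table of its values. One finite problem yields every accuracy. Corollary 4.6 is in the spirit of the description of polynomial time by differential equations in [BGP17], with the horizon as the resource.

## 5. Lower bounds for explicit MPC

Let $c$ be the constant of Theorem 4.5 for $k=1$. A controller is *$\varepsilon$-accurate at $x$* if its first output is within $\varepsilon$ of the first component of $\mu_N(x)$. The parameters of a feedforward ReLU network are its weights and its biases, with one bias for each unit.

**Theorem 5.1.** *Let $D>c$ and $d=D-c$. There are a problem with $D$ states, a full-dimensional polytope $\mathcal O$ and a constant $C$ such that the following hold for all sufficiently small $\varepsilon>0$ and all $N\ge\varepsilon^{-C}$.*

**(5.1-a)** *We have $\mathcal O\subset X_N$. On $\mathcal O$, the feedback $\mu_N$ is within $\varepsilon/4$ of a fixed Lipschitz map. Hence a uniform grid with $O(\varepsilon^{-D})$ entries attains uniform error $\varepsilon$ there.*

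**(5.1-b)** *Every digital controller that is $\varepsilon$-accurate on at least three quarters of the volume of $\mathcal O$ has size at least*
$$C^{-1}\varepsilon^{-d}\,(\log(1/\varepsilon))^{-2d-1}.$$

**(5.1-c)** *Every ReLU network, of any depth and with arbitrary real parameters, that is $\varepsilon$-accurate throughout $\mathcal O$ has at least $C^{-1}\varepsilon^{-d/2}(\log(1/\varepsilon))^{-d}$ parameters.*

*Proof.* We build $\varphi$ by making Shannon's counting argument [Sha49] effective at every scale. Fix $L=2$. This fixes $\mathcal O$ and the coordinates $(m,p,x')$ before $\varphi$ is chosen.

*The form of $\varphi$.* Put $K=200d$. At level $n\ge1$, divide $[0,1]^d$ into $M=K^{dn}$ cells of side $K^{-n}$. Let $\beta_n(\theta)$ be the distance from $\theta$ to the boundary of its cell. Given signs $\sigma_n(Z)\in\{\pm1\}$ for the cells $Z$, put
$$\varphi_n=n^{-2}\sigma_n(Z)\beta_n\ \text{ on }Z,\qquad\varphi=\sum_{n\ge1}\varphi_n,\qquad\varphi_{<n}=\sum_{j<n}\varphi_j.$$
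Both $|\varphi|$ and its Lipschitz constant are at most $2$. With $\varepsilon_n=n^{-2}K^{-n-1}$ we have $\sum_{j>n}|\varphi_j|\le\varepsilon_n$.

Call $x\in\mathcal O$ a *core point* at level $n$ if $\beta_n(\theta)\ge K^{-n}/(20d)$. At such a point $|\varphi_n(\theta)|\ge10\varepsilon_n$. If $x$ is uniformly distributed on $\mathcal O$, then $\theta$ is uniformly distributed on the cube. Core points therefore fill a fraction $(1-\frac1{10d})^d\ge0.9$ of $\mathcal O$.

*The choice of signs.* Suppose that $\varphi_{<n}$ has been chosen. For a controller with first output $\psi$, say that it *agrees* at $x$ if
$$\sigma_n(Z)\big(\psi(x)-m\varphi_{<n}(\theta)\big)>0,\qquad\text{where }\theta\in Z.$$
For a small rational $\gamma>0$, independent of $n$, we impose two requirements.

1. No digital controller of size at most $\gamma M/n$ agrees on more than a fraction $0.6$ of $\mathcal O$.
2. No ReLU network with at most $\gamma\sqrt M$ parameters agrees at all $M$ states for which $m=1$, $x'=0$ and $\theta$ is the center of a cell.

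Choose the signs independently and uniformly. For a fixed digital controller, the fraction of agreement is an average of $M$ independent variables in $[0,1]$, each with mean at most $\frac12$. By Hoeffding's inequality it exceeds $0.6$ with probability at most $e^{-M/50}$. There are $2^{O(s\log s)}$ digital controllers of size at most $s$, and $\log M=O(n)$. So for small $\gamma$, the first requirement fails with probability at most $\frac13$.

For the second requirement we use Warren's bound, as in [GJ95]: any $S\ge s$ real polynomials of degree at most $s$ in $s$ variables take at most $(8eS)^s$ sign vectors. Fix an architecture with $s$ parameters. For each of the $M$ states and each activation pattern, the preactivations and the output are polynomials of degree at most $s$ in the parameters. The signs of $\psi-\varphi_{<n}$ at these states are thus determined by the signs of at most $M(s+1)2^s$ polynomials. There are $(s+D)^{O(s)}$ architectures, so at most $2^{O(s^2+s\log M)}$ sign vectors occur in all. For $s\le\gamma\sqrt M$ and small $\gamma$, this is at most $2^M/3$.

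Some choice of signs therefore meets both requirements. Take the lexicographically first one.

*Computability.* A digital controller of size $s$ is constant on each of $2^{O(s)}$ boxes that cover $\mathcal O$. The function $m\varphi_{<n}(p/m)$ is affine on each of $M^{O(1)}$ rational polytopes. The first requirement is therefore checked by computing volumes of rational polytopes in fixed dimension. The second is checked by deciding existential sentences over the reals of length $M^{O(1)}$, which takes polynomial space [Can88].

Exhaustive search thus finds $\sigma_n$ in time $2^{M^{O(1)}}$. Levels beyond $n$ contribute less than $2^{-n-1}$, so $\varphi$ is computable with $\log T(n)\le2^{Cn}$. Theorem 4.5 now gives (5.1-a).

*The lower bounds.* Choose $n$ with $\varepsilon_{n+1}<\varepsilon\le\varepsilon_n$. If a controller is $\varepsilon$-accurate at a core point, then, since $m\ge\frac12$,
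$$|\psi-m\varphi_{<n}-m\varphi_n|\le2\varepsilon_n+m\varepsilon_n\le5m\varepsilon_n<m|\varphi_n|.$$
So the controller agrees at that point.

A controller as in (5.1-b) therefore agrees on a fraction at least $0.75-0.1>0.6$ of $\mathcal O$, and its size exceeds $\gamma M/n$. A network as in (5.1-c) agrees at all centers, and so has more than $\gamma\sqrt M$ parameters. Finally, the choice of $n$ gives $n\le\log(1/\varepsilon)$ and $M\ge C^{-1}\varepsilon^{-d}(\log(1/\varepsilon))^{-2d}$. ∎

Short horizons suffice under the hypothesis of Impagliazzo and Wigderson [IW97].

**Proposition 5.2.** *Suppose that, for some $\gamma>0$, a language decidable in time $2^{O(n)}$ needs circuits of size $2^{\gamma n}$ at all large input lengths $n$. Let $D>c$ and $d=D-c$. Then there are a problem with $D$ states and a constant $C$ with the following property. For all small $\varepsilon$ and all $N\ge C\log(1/\varepsilon)$, we have $\mathcal O\subset X_N$, and every digital controller that is $\varepsilon$-accurate throughout $\mathcal O$ has size at least*
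$$C^{-1}\varepsilon^{-\gamma d}(\log(1/\varepsilon))^{-2\gamma d}.$$

*Proof.* Let $h_n$ be the largest power of two with $(2^n+1)h_n\le1/(n(n+1))$. In the slab $1/(n+1)\le\theta_1\le1/n$ of the unit cube, take the cube of $2^{dn}$ cells of the grid $h_n\mathbb Z^d$ that is nearest to the origin. On each of these cells let $\varphi$ be plus or minus the distance to the cell's boundary, according as its $dn$-bit index belongs to the language or not. Put $\varphi=0$ elsewhere.

This function is Lipschitz and computable in time $2^{O(n)}$. By Theorem 4.5, it is realized to accuracy $\varepsilon$ for $N\ge C\log(1/\varepsilon)$.

Take the largest $n$ with $h_n>4\varepsilon$. At a state with $m=1$, $x'=0$ and $\theta$ the center of a level-$n$ cell, the sign of the controller's output decides membership. The digits of that state are obtained from the index by $n^{O(1)}$ gates. So the controller has size at least $2^{\gamma dn}-n^{O(1)}$. Since $2^n\ge C^{-1}\varepsilon^{-1}(\log(1/\varepsilon))^{-2}$, the bound follows. ∎

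**Remark 5.3 (Suboptimality).** Asking for nearly optimal cost does not avoid the obstruction. By (13) and the least-norm property, an input $u\in\mathcal U_N(x)$ whose cost in (2) exceeds $V_N(x)$ by at most $C_R\varepsilon^2$ lies within $\varepsilon$ of $\mu_N(x)$. Theorem 5.1 applies to controllers that produce such inputs.

**Remark 5.4 (The horizon).** The horizon has to grow as $\varepsilon\to0$, because at a fixed horizon the feedback has finitely many affine pieces. Moreover, (5.1-a) shows that $O(\log(1/\varepsilon))$ digits of the state suffice. If $\mathsf{EXP}\subset\mathsf P/\mathrm{poly}$, Lemma A.1 would then give digital controllers of size polynomial in $N+\log(1/\varepsilon)$. A version of Theorem 5.1 with horizons $\varepsilon^{-o(1)}$ would therefore separate these two classes.

## 6. Concluding remarks

Long-horizon linear minmax MPC produces every computable Lipschitz map, with a number of additional states that depends only on the number of outputs. In the worst case, knowing the plant exactly therefore lowers the grid exponent of [GC23] by at most an additive constant. This holds for every finite-precision architecture, and it remains true when the uniform guarantee is replaced by a statistical one on $\mathcal O$.

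The results have three limitations. The constant $c$ includes the size of a universal machine and has not been optimized, so nothing is claimed for plants with few states. The construction uses exact relations among the data, so nothing is claimed for generic plants. Finally, the problem stays fixed as $\varepsilon\to0$. We do not treat the family obtained by enlarging the disturbance set anew for each $\varepsilon$, as the approximation-ready formulation of [GC23] does.

## Appendix A. Evaluating the feedback

**Lemma A.1.** *Fix a problem. Given $N$, $n$ and a rational state $x\in X_N$ of encoding length $l$, one can compute $\mu_N(x)$ to accuracy $2^{-n}$ in time $2^{O(N)}(l+n)^{O(1)}$.*

*Proof.* By convexity, only the vertices of $\mathbb W$ matter in (2). Following [SM98], assign an input to each internal node of the tree of vertex sequences of length $N$. The feasible assignments form a rational polytope with $2^{O(N)}$ variables and constraints. The cost is the maximum of $2^{O(N)}$ convex quadratic functions, and the root input of every minimizer is $\mu_N(x)$.

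The ellipsoid method [GLS88], applied in the affine hull of the polytope, finds a feasible point with cost within $\vartheta$ of the minimum. Its running time is polynomial in the size of these data and in $\log(1/\vartheta)$.

The cost is $u_0^\top Ru_0$ plus a convex function, where $u_0$ is the root input. The point found therefore satisfies
$$\lambda_{\min}(R)\,\|u_0-\mu_N(x)\|^2\le\vartheta.$$
Choose $\vartheta$ to be a sufficiently small constant multiple of $4^{-n}$. ∎
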